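# Instance-Optimal Spectral Representation Learning for Multi-Index Models with Arbitrary Links

Claude

*Autonomous unpublished manuscript*

## Abstract

Closed-form spectral methods are often reported to compete with deep networks on high-dimensional continuous signals. We determine how much a network can gain when the label depends on a Gaussian signal through $d$ linear indices and an arbitrary nonlinear link. The competitor is the best rotation-equivariant learner for the given problem. It may know the link, the covariance spectrum and the coefficients of the indices in the eigenbasis. The class includes fully connected networks trained by gradient descent on any loss.

Our main theorem says that, given the Gram matrix of $n$ signals, the $n$ hidden indices are Gaussian with a covariance that is constant on narrow spectral bands, up to $\tilde O(\sqrt n)$ nats. It holds in any dimension, with no eigenvalue-decay or alignment condition. As a result, a single learner asymptotically matches the competitor on every multi-index classification problem. For $\gamma$-Hölder links the minimax cumulative regret is $\tilde\Theta(n^{1/2}+n^{d/(2\gamma+d)})$. Under the coverage condition, the band covariances are estimated in closed form from the martingale difference divergence operator (MDDO). This gives polynomial-time instance-optimal learners for probit, logistic and softmax models.

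## 1 Introduction

Learning from curves, sensor streams and pretrained embeddings usually starts with a choice between a spectral projection and a trained network. The choice matters most when the sample is too small to estimate the covariance of the signal.

Tian et al. [1] propose the spectral option. They build functional slicing-free inverse regression (FSFIR) from the MDDO, and report that this closed-form front end performs as well as supervised deep models. Their theorem is a convergence rate under eigenvalue-decay and alignment conditions, so it does not compare the two approaches. Such a comparison faces three obstacles.

1. *Nonlinear links.* The optimal predictor is not a linear function of the labels. For an even link, first-order inverse regression sees no signal at all.
2. *Unknown geometry.* The label may depend on low-variance directions, and sample eigenvectors may be far from population ones.
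3. *An unrestricted competitor.* A network can have any depth, loss and training time, and can be tuned to the problem.

We handle all three by describing the joint law of the hidden indices given everything that an equivariant learner can see of the signals. This law does not involve the link.

**Major Contributions**

- **Spectral Gaussianity.** Given the Gram matrix, the indices are within $\tilde O(\sqrt n)$ nats of one explicit mixture of Gaussians, which we call the band prior (Theorem 1).
- **Optimality for every link.** The resulting learner satisfies an oracle inequality against the best equivariant learner (Theorem 2). For finite label sets its average regret tends to zero for every measurable link (Corollary 1).
- **Sharp regret.** We find the minimax regret over Hölder links up to logarithms. The unknown geometry dominates when $d<2\gamma$, and the unknown link dominates when $d>2\gamma$ (Theorem 3).
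- **A closed-form front end.** A band-wise MDDO statistic followed by a Bayesian linear probe is instance-optimal, and runs in polynomial time for log-concave links (Theorem 4).

**Organization.** Section 2 reviews earlier work. Section 3 introduces the band prior, Section 4 treats arbitrary links, and Section 5 gives the algorithm. Section 6 discusses limitations. The main proofs are in the appendices.

**Notations.** The signals lie in $\mathcal H=L^2[0,1]$, which includes finite-dimensional problems. We write $\ell=\log n$ and $\delta=n^{-1/2}$, and take $n$ large. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Constants $C,c>0$ depend only on $d$ and on the exponent $\kappa$ below, unless stated otherwise. The symbols $\tilde O,\tilde\Theta$ hide powers of $\ell$.

## 2 Related Work

**Inverse Regression.** Sliced inverse regression is due to Li [2], and its functional version is minimax optimal under decay conditions [3]. The martingale difference divergence matrix [4] and its operator version [1] avoid slicing. The guarantees in [1, 3] are rates over a class, which do not say whether another method does better on a given problem.

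**Instance-wise Comparisons.** The closest work concerns linear regression. Wu et al. [5] compare ridge regression with gradient descent and its stochastic version. Kim et al. [6] show that principal component regression dominates all monotone spectral filters. Lu, Goodhill and Hu [7] asymptotically attain the risk of the best spectral filter under general covariance. These competitors are linear in the labels. Our subject is nonlinear links and arbitrary equivariant competitors.

**Bayes-Optimal Learning.** Exact Bayes risks are known for generalized linear models with i.i.d. design entries and a known prior and link [8]. Here the covariance is arbitrary and unknown, and the index functions are deterministic.

**Equivariance and Universal Prediction.** Rotation equivariance of gradient training has been used for lower bounds in [9, 10]. Competing with the best equivariant rule is an empirical Bayes idea, used for discrete distributions in [11] and for covariance estimation in [12]. Adapting a variance on blocks of coordinates goes back to Efromovich and Pinsker [13]. The mixture argument that turns Theorem 1 into Theorem 2 is Barron's resolvability bound [14].

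## 3 The Band Prior

**Setup.** Let $(X_i,Y_i)$, $i\le n$, be i.i.d. copies of a signal and its label. Labels lie in a standard Borel space, and all links have densities with respect to a fixed $\sigma$-finite measure.

**Assumption 1 (Multi-index model).** The signal is $N(0,\Gamma)$ with $\Gamma\ne0$. Given $X_i$, the label has law $\varphi(\cdot\mid z_i)$, where $z_i=B^*X_i$. Here $B:\mathbb R^d\to\mathcal H$ satisfies $B^*\Gamma B\preceq I_d$.

**Assumption 2 (Polynomial range).** $\operatorname{tr}(\Gamma)\|B\|^2\le n^\kappa$ for a fixed $\kappa>0$.

Both $\Gamma$ and $B$ may change with $n$. Assumption 2 holds eventually for every fixed pair. Let $Z\in\mathbb R^{n\times d}$ have rows $z_i$, let $Y=(Y_1,\dots,Y_n)$, and let $K=(\langle X_i,X_j\rangle)$ be the Gram matrix.

### 3.1 Equivariant Learners and Regret

A learner is *equivariant* if it is a randomized function of $K$ and the labels revealed to it. Examples are FSFIR with the empirical eigenbasis, ridge-penalized probes, and kernel methods with rotation-invariant kernels.

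The class also contains every network whose first layer is dense, is initialized with i.i.d. centered Gaussian weights, and is trained by stochastic gradient descent. Indeed, the matrix $H$ of first-layer outputs starts with columns that are multiples of independent $N(0,K)$ vectors. Each step subtracts from $H$ a multiple of $K\nabla_H(\text{loss})$. The later layers and the loss, contrastive or not, are arbitrary.

The best equivariant forecast of $Y_t$ is the true conditional law $P_t=P(\cdot\mid K,Y_1,\dots,Y_{t-1})$, which depends on $(\Gamma,B,\varphi)$. For a forecast $Q$ of the label sequence, with successive conditionals $Q_t$, define

$$\operatorname{Reg}_n(Q)=\mathbb E\log\frac{P(Y\mid K)}{Q(Y\mid X_1,\dots,X_n)}.$$

If $Q$ is equivariant, the chain rule gives $\operatorname{Reg}_n(Q)=\sum_t\mathbb E\,\mathrm{KL}(P_t\|Q_t)$.

Let $R_m^*$ be the smallest risk of an equivariant learner that sees all $n$ signals and $m$ labels and predicts another label. The minimum is taken separately for each problem.

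**Lemma 1 (From regret to risk).** Let $Q$ be equivariant, with $\sum_{t>m}\mathbb E\,\mathrm{KL}(P_t\|Q_t)\le\mathcal R$. Given $n-1$ labeled signals and a query, insert the query at a uniform position $t\in\{m+1,\dots,n\}$ and take the Bayes action under $Q_t$. The risk is at most $R_m^*+\mathcal R/(n-m)$ for logarithmic loss. It is at most $R_m^*+\sqrt{2\mathcal R/(n-m)}$ for any loss in $[0,1]$.

*Proof.* The Bayes action under $P_t$ uses at least $m$ labels, so its risk is at most $R_m^*$. Using $Q_t$ adds $\mathrm{KL}(P_t\|Q_t)$ in the first case and at most $2\,\mathrm{TV}(P_t,Q_t)$ in the second. Apply Pinsker's inequality and average over $t$. ∎

### 3.2 Definition and Spectral Gaussianity

Let $t_1\ge\dots\ge t_n$ be the eigenvalues of $K$. Put $\vartheta=e^{-\ell^2}\operatorname{tr}K$ and $g_j=t_n+\vartheta e^{j\delta}$ for $j\ge0$. In each cell $[g_j,g_{j+1}]$, place a cut at the midpoint of a longest eigenvalue-free subinterval.

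The cuts divide the eigenvalues into $N\le C\ell^2\sqrt n$ nonempty *bands*, with sizes $n_k$ and spectral projections $P_k$. By construction:

- **(B1)** Every cut is at distance at least $\delta\vartheta/(4n)$ from the spectrum.
- **(B2)** A band containing the eigenvalue $t$ has width at most $3\delta(t-t_n)+2\vartheta$.

Let $\epsilon=2^{-\lceil\ell^2\rceil}$. Let $\mathcal G$ be the set of symmetric $d\times d$ matrices with entries in $\epsilon\mathbb Z$ and eigenvalues in $[\epsilon,1/\epsilon]$. Then $\log|\mathcal G|\le C\ell^2$.

**Definition 1 (Band prior).** For $G=(G_k)\in\mathcal G^N$, let $q_G(\cdot\mid K)$ be the centered Gaussian density on $\mathbb R^{n\times d}$ with covariance $\sum_kP_k\otimes G_k$. The band prior $q(\cdot\mid K)$ is the average of $q_G$ over $\mathcal G^N$.

**Theorem 1 (Spectral Gaussianity).** Suppose Assumptions 1 and 2 hold. Let $W=Z+\sigma E$, where $E$ has i.i.d. standard normal entries independent of the signals, and $e^{-\ell^{3/2}}\le\sigma\le1$. The conditional density $p(W\mid K)$ satisfies

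$$\mathbb E\log\frac{p(W\mid K)}{q(W\mid K)}\le C\ell^{15}\sqrt n .$$

**Interpretation.** The perturbation $\sigma E$ can be smaller than any power of $n$. So the theorem concerns the indices themselves, and applies even to noiseless labels. It says that full knowledge of the spectrum and the alignment is worth only $\tilde O(\sqrt n)$ nats in total. Essentially all of that knowledge is one $d\times d$ matrix per band.

## 4 Optimal Representation for Arbitrary Links

Fix a countable dictionary of links $\psi_j$ with weights $\pi_j>0$ summing to one. Define

$$Q(Y\mid K)=\sum_j\pi_j\int\prod_{i=1}^n\psi_j(Y_i\mid W_i)\,q(W\mid K)\,dW. \tag{1}$$

Let $z=B^*X_1$, and let $e\sim N(0,I_d)$ be independent of it. If $\varphi(\cdot\mid z)=\mathbb E_e\,\psi(\cdot\mid z+\sigma e)$, put $\Delta_\sigma(\varphi,\psi)=0$. Otherwise put

$$\Delta_\sigma(\varphi,\psi)=\mathbb E\,\mathrm{KL}\big(\varphi(\cdot\mid z)\,\|\,\psi(\cdot\mid z+\sigma e)\big).$$

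**Theorem 2 (Oracle inequality).** Under Assumptions 1 and 2, the forecast (1) satisfies

$$\operatorname{Reg}_n(Q)\le C\ell^{15}\sqrt n+\inf_{j,\sigma}\Big\{\log\frac1{\pi_j}+n\,\Delta_\sigma(\varphi,\psi_j)\Big\},$$

where $\sigma$ ranges over $[e^{-\ell^{3/2}},1]$.

**Corollary 1 (Every link).** Let the label set be finite and $B^*\Gamma B=I_d$.

1. Suppose $\varphi$ is known and $\mathbb E\,\mathrm{TV}(\varphi(\cdot\mid z),\varphi(\cdot\mid z+\sigma e))\le1/n$ for $\sigma=e^{-\ell^{3/2}}$. Then regret $\tilde O(\sqrt n)$ is attainable. This covers all Hölder links and all noiseless polyhedral classification rules.
2. One fixed dictionary gives $\operatorname{Reg}_n(Q)=o(n)$ for every measurable $\varphi$, uniformly over $(\Gamma,B)$ satisfying Assumption 2.

By Lemma 1, part 2 gives a single learner with the following property. For each $\eta>0$ and each link, its classification error with $n-1$ labels is at most $R^*_{\lfloor(1-\eta)n\rfloor}+o(1)$, uniformly over the geometry.

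Now let $\mathcal P_\gamma$ be the class of binary problems that satisfy Assumptions 1 and 2, with $\varphi(1\mid\cdot)-\frac12$ bounded by $\frac14$ and lying in a fixed $\gamma$-Hölder ball on $\mathbb R^d$.

**Theorem 3 (Minimax regret).** For every $d\ge1$ and $\gamma>0$,

$$\inf_Q\sup_{\mathcal P_\gamma}\operatorname{Reg}_n(Q)=\tilde\Theta\big(n^{1/2}+n^{d/(2\gamma+d)}\big).$$

The infimum is over all forecasts, equivariant or not, and (1) attains the rate. Constants may depend on the Hölder ball.

## 5 Algorithm and Guarantees

### 5.1 The MDDO Front End

The mixture over $G$ in (1) is expensive. We now replace it by a closed-form estimate.

Suppose that the link is known, $B^*\Gamma B=I_d$, and the labels are Euclidean with finite variance. With $(z',Y')$ an independent copy of $(z_1,Y_1)$, the MDDO of the index is

$$M=-\mathbb E\big[z'z_1^\top\|Y'-Y_1\|\big].$$

It is invertible exactly when the coverage condition holds, that is, when $\operatorname{Cov}(\mathbb E[z_1\mid Y_1])$ has rank $d$ [1, 4]. In that case define the label score

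$$f(y)=-M^{-1}\mathbb E\big[z'\|Y'-y\|\big].$$

It satisfies $\mathbb E[f(Y_1)z_1^\top]=I_d$. It is bounded, because $\mathbb Ez'=0$ and $\big|\|Y'-y\|-\|y\|\big|\le\|Y'\|$.

**Algorithm 1.** The inputs are $m\ge n/2$, $\sigma\in[n^{-1/8},1]$ and a working link $\psi$.

1. Compute the bands of $K$.
2. Let $F\in\mathbb R^{n\times d}$ have rows $f(Y_i)$ for $i\le m$, and zero rows otherwise.
3. For each band compute
$$\tilde G_k=(1+\sigma^2)I_d+\frac{n^2}{m^2}\Big(\frac{F^\top P_kF}{n_k}-\frac{F^\top F}{n}\Big).$$
4. Round the entries to $\epsilon\mathbb Z$ to get $\hat G_k$. Reset $\hat G_k=nI_d$ if $n_k<\ell^5\sigma^{-4}$, or if the rounded matrix is outside $\mathcal G$ or has an eigenvalue below $\sigma^2/2$.
5. For $t>m$, let $\hat Q_t$ be the posterior predictive law of $Y_t$ given $Y_1,\dots,Y_{t-1}$, under the prior $q_{\hat G}$ and the link $\psi$.

For $d=1$, steps 1–4 whiten the principal component scores and rescale band $k$ by $\hat G_k^{1/2}$. Step 5 is then a linear probe with a standard normal prior on its weights.

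### 5.2 Risk and Computational Complexity

**Theorem 4 (Closed-form front end).** Under Assumptions 1 and 2 and the conditions of Section 5.1,

$$\sum_{t>m}\mathbb E\,\mathrm{KL}(P_t\|\hat Q_t)\le C\ell^{15}\sqrt n\,\sigma^{-4}+n\,\Delta_\sigma(\varphi,\psi),$$

where $C$ also depends on $\sup|f|$.

Given $K$ and $f$, steps 1–4 take $O(n^3)$ operations. If $\psi(y\mid w)$ is log-concave in $w$, the posterior in step 5 is a log-concave density on $\mathbb R^{nd}$. It can then be sampled in polynomial time by standard methods [15]. Two examples follow.

- **Probit models.** Let the label record which cell of a polyhedral partition contains $z+\sigma e$, for a fixed $\sigma$. This includes binary, ordinal and multinomial probit models. Here $\Delta_\sigma=0$, and the bound is $\tilde O(\sqrt n)$.
- **Logistic and softmax models.** Take $\psi=\varphi$. The log-partition function has bounded Hessian, so $\Delta_\sigma=O(\sigma^2)$. The choice $\sigma=n^{-1/12}$ gives $\tilde O(n^{5/6})$.

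In both cases, Lemma 1 shows that the excess risk over every equivariant learner with $n-n^{0.9}$ labels tends to zero at a polynomial rate.

## 6 Discussion

The results identify what is right in the proposal of [1]. In a Gaussian multi-index model with coverage, a closed-form MDDO statistic finds all the useful geometry. It should be used to weight narrow bands of principal components rather than to truncate them, and it should be followed by inference that uses the link.

**Limitations and Future Directions.** The signals are Gaussian. The competitor has $m<n$ labels, although $m/n\to1$ is allowed. Convolutional first layers and coordinate-wise optimizers such as Adam are not equivariant. Theorem 4 needs a known link and coverage, and we do not claim that (1) can be computed efficiently in general. We have not optimized the powers of $\ell$ or the exponent $5/6$.

---

# Supplementary Materials

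## A Proof of Theorem 1

Rescale so that $\operatorname{tr}\Gamma=1$ and $\|B\|^2\le n^\kappa$. This changes neither $Z$ nor the bands. Put $a=\ell^{15}\sqrt n$. Call a set $\mathcal E$ of pairs $(K,W)$ *small* if every section of it has $q(\cdot\mid K)$-measure at most $e^{-a}$. We prove

$$P(\mathcal E)\le n^{-4}\quad\text{for every small }\mathcal E. \tag{2}$$

This suffices. The set $\{p>e^aq\}$ is small. Also $p\le\sigma^{-nd}$ and $q\ge|\mathcal G|^{-N}q_{(I,\dots,I)}$, so $\log(p/q)\le Cn\ell^2+\|W\|_F^2$ everywhere. The theorem follows by Cauchy–Schwarz.

We use two standard facts. The first is the change of measure

$$P(\mathcal E)^2\le\big(1+\chi^2(P,P')\big)P'(\mathcal E). \tag{3}$$

The second follows from Bernstein's inequality and a net. For i.i.d. $\xi_j\sim N(0,I_n)$ and summable $\lambda_j\ge0$, with probability at least $1-e^{-3n}$,

$$\Big\|\sum_j\lambda_j(\xi_j\xi_j^\top-I)\Big\|\le C\Big(\big(n\textstyle\sum_j\lambda_j^2\big)^{1/2}+n\max_j\lambda_j\Big). \tag{4}$$

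The proof has four steps. We move the signal to few eigenvectors, and then represent $K$ through a density with a convexity property. Convexity shows that rotations within bands change the density of the indices only slowly. Concentration of measure then shows that this density is nearly invariant.

### A.1 Moving the Signal to Few Eigenvectors

Let $\lambda_*=e^{-4\ell^2}$. Delete the component of $B$ on the eigenvalues of $\Gamma$ that are at most $\lambda_*$. This changes the law of $(K,W)$ by at most $C\sqrt{n\lambda_*}\|B\|/\sigma=o(n^{-4})$ in total variation.

Divide $(\lambda_*,1]$ into $O(\ell^2\sqrt n)$ cells of ratio $e^\delta$. In the eigenspace of one cell, the columns of $B$ span at most $d$ dimensions. An orthogonal map that differs from the identity in rank at most $2d$ sends this span into the span of at most $d$ eigenvectors. Let $O$ be the direct sum of these maps, extended by the identity.

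The problems $(\Gamma,B)$ and $(O\Gamma O^*,OB)$ give the same law of $(K,W)$. Compare the second with $(\Gamma,OB)$. In each cell, the matrix $\Lambda=\Gamma^{-1/2}O\Gamma O^*\Gamma^{-1/2}-I$ has rank at most $4d$ and norm at most $2\delta$. For $n$ signals, therefore,

$$1+\chi^2=\det(I-\Lambda^2)^{-n/2}\le e^{C\ell^2\sqrt n}.$$

By (3), it is enough to prove

$$P(\mathcal E)\le e^{-\ell^3\sqrt n} \tag{5}$$

when $B$ is supported on a set $J_0$ of $O(\ell^2\sqrt n)$ eigenvectors with eigenvalues above $\lambda_*$. We assume this from now on.

### A.2 A Convex Representation in Any Dimension

Let $D$ be the part of $K$ contributed by the eigenvalues at most $\lambda_*$.

**Lemma 2.** Up to total variation $e^{-n/2}$, the law of $(K,Z)$ is a mixture of laws of the form

$$K=USU^\top+\tau I+D,\qquad Z=US^{1/2}V^\top b .$$

Here $\tau$ and $b$ are fixed, with $\|b\|^2\le n^\kappa$. The matrices $U,V$ have $r\le n$ orthonormal columns, and $S=\operatorname{diag}(s)$ with $s\in(0,n^2]^r$. The three objects $U$, $D$ and $(s,V)$ are independent, and $(s,V)$ has law proportional to

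$$\prod_{i<j}|s_i-s_j|\,\prod_is_i^{\alpha}\;e^{\Phi_V(S)}\,ds\,\nu(dV),\qquad|\alpha|\le Cn\ell^3. \tag{6}$$

The measure $\nu$ is finite and invariant under $V\mapsto VR$ for $R\in O(r)$. The function $\Phi_V(S)$ is continuous in $V$. On positive definite $S$ it is $C^1$, convex and nonincreasing in the Loewner order. Finally, $\Phi_{VR}(S)=\Phi_V(RSR^\top)$.

*Proof.* Work in the eigenbasis of $\Gamma$. Group the coordinates outside $J_0$ with eigenvalue above $\lambda_*$ into $O(\ell^2)$ blocks, within each of which the eigenvalues differ by a factor of at most 2. Call a block *long* if it has at least $n\ell$ coordinates.

Collect $J_0$ and all other blocks into a matrix $X^{(0)}$. It has $O(n\ell^3)$ columns, and its rows have covariance $\Gamma_0$. Then $Z$ is a fixed linear function of $X^{(0)}$.

*One long block.* Let it have $p_1$ coordinates, covariance $\Gamma_1$, trace $T$ and data matrix $X^{(1)}$. Put $\eta=\sqrt{n/p_1}\le\ell^{-1/2}$.

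Condition on the row space of $X^{(1)}$. Let $L$ be an orthonormal basis of it, and put $\Theta=L^\top\Gamma_1^{-1}L$. By the Blaschke–Petkantschin formula, $\hat X=X^{(1)}L$ has density proportional to

$$|\det\hat X|^{p_1-n}\exp\big(-\tfrac12\operatorname{tr}(\Theta\hat X^\top\hat X)\big).$$

So the block contributes $O_1HO_1^\top$ to $K$, where $O_1$ is Haar and $H$ is an independent Wishart matrix with $p_1$ degrees of freedom and scale $\Theta^{-1}$.

Apply (4) to $X^{(1)}X^{(1)\top}$ and to $\Theta^{1/2}H\Theta^{1/2}$. Their spectra lie in $T(1\pm C_1\eta)$ and $p_1(1\pm C_1\eta)$, respectively. Hence, outside a set of row spaces of probability $2e^{-3n}$, the spectrum of $p_1\Theta^{-1}$ lies in $T(1\pm3C_1\eta)$. Fix such a row space. Put

$$\omega=5C_1\eta T,\qquad\tau_1=T-2\omega,\qquad M_1=H-\tau_1I .$$

Then $\omega I\preceq M_1\preceq3\omega I$ with conditional probability at least $1-e^{-3n}$.

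Let $v(x)=\frac12(p_1-n-1)\log(x+\tau_1)$ on $[0,4\omega]$, and continue $v$ by its tangent line for $x>4\omega$. On $0\prec M_1\preceq4\omega I$, the density of $M_1$ equals

$$\rho(M_1)=\text{const}\cdot\exp\big(\operatorname{tr}v(M_1)-\tfrac12\operatorname{tr}(\Theta M_1)\big).$$

Use this formula to define $\rho$ on all $M_1\succ0$. The function $\rho$ is log-concave. By Prékopa's theorem, so is $x\mapsto\rho\{0\prec M_1\preceq xI\}$. The latter is at least $1-e^{-3n}$ at $x=3\omega$ and at most 1 at $x=4\omega$. Since $\omega\ge\lambda_*$, it is at most $1+e^{-2n}$ at $x=n^2$.

With $c_*=200C_1^2n$, differentiation shows that $v(x)-c_*\log x$ is convex on $(0,\infty)$. Its derivative is at most $v'(4\omega)\le\frac12\lambda_{\min}(\Theta)$. Therefore

$$M_1\mapsto\log\rho(M_1)-c_*\log\det M_1\quad\text{is convex and nonincreasing.} \tag{7}$$

*Assembling the blocks.* Number the long blocks $1,\dots,J$. Draw each $M_j$ from its measure $\rho_j$, put $\tilde X^{(j)}=O_jM_j^{1/2}$, and let

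$$\tilde X=[X^{(0)},\tilde X^{(1)},\dots,\tilde X^{(J)}]\in\mathbb R^{n\times p},\qquad p=O(n\ell^3).$$

Restrict to $\|\tilde X\|^2\le n^2$ and normalize. Before normalization, this measure has mass at most $1+e^{-n}$. It agrees with the true law on the event that $\|X^{(0)}\|^2\le Cn$ and $\omega_jI\preceq M_j\preceq3\omega_jI$ for all $j$. That event has probability at least $1-e^{-2n}$. This gives the total variation bound, with $K=\tilde X\tilde X^\top+\sum_j\tau_jI+D$ and $Z=\tilde Xb$.

The density of $\tilde X^{(j)}$ is proportional to $\rho_j(\tilde X^{(j)\top}\tilde X^{(j)})|\det\tilde X^{(j)}|$. Write $\tilde X=US^{1/2}V^\top$, with $r=\min(n,p)$ and with random order and signs. The Jacobian is proportional to $\prod_{i<j}|s_i-s_j|\prod_is_i^{(|n-p|-1)/2}$.

Let $V_0,\dots,V_J$ be the row blocks of $V$. If $J\ge1$, then $r=n$ and $V_1,\dots,V_J$ are square. We obtain (6) with $\nu(dV)=\prod_{j\ge1}|\det V_j|\,dV$ and

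$$\Phi_V(S)=-\tfrac12\operatorname{tr}(\Gamma_0^{-1}V_0SV_0^\top)+\sum_{j\ge1}\big[\log\rho_j(V_jSV_j^\top)-c_*\log\det S\big].$$

When $V_j$ is invertible, $\log\det S$ and $\log\det(V_jSV_j^\top)$ differ by a constant. So (7) gives convexity and monotonicity for almost every $V$, and continuity gives them for all $V$. ∎

We now work under one law from Lemma 2. Define

$$\Phi(S)=\log\int e^{\Phi_V(S)}\nu(dV).$$

This function is convex, nonincreasing and orthogonally invariant. We write $\Phi(s)$ for its value at $\operatorname{diag}(s)$.

With probability $1-e^{-cn}$ we have $n/2\le\operatorname{tr}K\le2n$, and by (4) the matrix $D$ is within $C\sqrt n\,e^{-2\ell^2}$ of a multiple of $I$. On this event, match the eigenvalues of $K$ and $USU^\top$ in order. By (B1) and the Davis–Kahan theorem, each $P_k$ is within $n^Ce^{-\ell^2}$ of the matching projection for $USU^\top$.

Put $u_0=e^{-\ell^2/2}$. Call a band *high* if its smallest $s$-value is at least $u_0$, and *low* otherwise. By (B2), a high band has $s$-width $h_k$ at most $4\delta$ times its smallest value. A low band lies in $[0,2u_0]$. The bands are determined by $(s,U,D)$, and given these, $V$ has law $e^{\Phi_V(S)-\Phi(S)}\nu(dV)$.

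### A.3 The Gradient Is Nearly Scalar on Bands

For a high band $k$, compress $\nabla\Phi_V(S)$ to the coordinates of that band. Let $c_k$ be $h_k$ times the difference between the largest and smallest eigenvalues of the compression. For a set $\mathcal K$ of bands, write $n_{\mathcal K}=\sum_{k\in\mathcal K}n_k$. Call $V$ *good* if

$$\sum_{k\in\mathcal K}c_k\le C\ell^6\sqrt n\,\sqrt{1+\delta n_{\mathcal K}}\quad\text{for every set }\mathcal K\text{ of high bands.} \tag{8}$$

**Lemma 3.** With probability at least $1-e^{-\ell^4\sqrt n/2}$, $V$ is good.

*Proof.* Fix $u=2^ju_0\le n^2$. Consider only the bands whose smallest value lies in $[u,2u)$, so that $h_k\le h:=8\delta u$. There are $O(\ell^2)$ values of $u$. It therefore suffices to prove (8) for these bands with $\ell^4$ in place of $\ell^6$.

*Step 1: lowering one eigenvalue.* Let $g$ be the marginal density of $s$. Write $s^{i\to x}$ for $s$ with $s_i$ replaced by $x$. By Fubini's theorem,

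$$\mathbb E\sum_i\mathbf 1\{u\le s_i\le2u\}\,\frac4u\int_{u/4}^{u/2}\frac{g(s^{i\to x})}{g(s)}\,dx\le4n .$$

By Markov's inequality, the sum is at most $e^n$ with probability at least $1-4ne^{-n}$. On that event, Jensen's inequality bounds the average over $x$ of $\log(g(s^{i\to x})/g(s))$ by $n$. By (6), this logarithm equals

$$\Phi(s^{i\to x})-\Phi(s)+\alpha\log\frac x{s_i}+\sum_{j\ne i}\log\frac{|x-s_j|}{|s_i-s_j|}.$$

Each term of the last sum has average at least $-C$, whatever the value of $s_j$. Since $\Phi$ is nonincreasing, we get $\Phi(s^{i\to u/2})-\Phi(s)\le Cn\ell^3$. Convexity then gives

$$\Phi(s^{i\to s_i-y})-\Phi(s)\le Cn\ell^3\,y/u\qquad(u\le s_i\le2u,\ 0\le y\le u/2). \tag{9}$$

*Step 2: perturbing many bands.* Fix $\mathcal K$ and $1\le\theta^2\le1/(144\delta)$. For unit vectors $x_k,x_k'$ supported on band $k$, let

$$A=\theta\sum_{k\in\mathcal K}h_k\,(x_kx_k^\top-x_k'x_k'^\top).$$

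Let $s'$ be the spectrum of $S+A$. In block $k$ the sum of the eigenvalues is unchanged. Each eigenvalue moves by at most $\theta h_k$, and by Lidskii's theorem the total movement is at most $2\theta h_k$.

For real $x$, consider $\sum_i[(x-s_i')_+-(x-s_i)_+]$. Block $k$ contributes at most $2\theta h_k$. It contributes zero unless $x$ is within $\theta h_k$ of the interval spanned by the band. The contributing intervals are disjoint and lie in $[x-2\theta h,x+2\theta h]$. So the sum is at most $8\theta^2h$. It vanishes for $x\le s_{i_0}-\theta h$, where $s_{i_0}$ is the smallest value in the bands of $\mathcal K$.

Let $s^*$ be $s$ with $s_{i_0}$ lowered by $9\theta^2h\le u/2$. The preceding bounds give

$$\sum_i(x-s_i')_+\le\sum_i(x-s_i^*)_+\quad\text{for all }x.$$

This is weak supermajorization. It implies that $s'$ dominates, coordinatewise, an average of permutations of $s^*$ [16]. Hence $\Phi(s')\le\Phi(s^*)$. Using convexity of $\Phi_V$ and then (9),

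$$\mathbb E\big[e^{\langle\nabla\Phi_V(S),A\rangle}\mid s,U,D\big]\le e^{\Phi(S+A)-\Phi(S)}\le e^{C\ell^3\sqrt n\,\theta^2}.$$

*Step 3: a union bound.* Let $x_k,x_k'$ range over $\frac18$-nets of the unit spheres. There are at most $e^{6n_{\mathcal K}}$ choices, and one of them has $\langle\nabla\Phi_V(S),A\rangle\ge\frac\theta2\sum_{\mathcal K}c_k$. There are at most $2^N$ sets $\mathcal K$. So, with conditional probability at least $1-e^{-\ell^4\sqrt n}$, every $\mathcal K$ satisfies

$$\frac\theta2\sum_{k\in\mathcal K}c_k\le6n_{\mathcal K}+N+\ell^4\sqrt n+C\ell^3\sqrt n\,\theta^2,$$

where we choose $\theta^2=\min\{1+\delta n_{\mathcal K},1/(144\delta)\}$. Since $n_{\mathcal K}\le n$, we have $\theta^2\asymp1+\delta n_{\mathcal K}$. The claim follows. ∎

### A.4 Near-Invariance of the Indices

Call a high band *large* if $n_k\ge2d+2$. Let $\mathbb G\subset O(r)$ be the product of the groups $O(n_k)$ over the large bands.

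Since $\nu$ is invariant, we can generate $V$ as $\bar VR$ with $R\in\mathbb G$. Given $\bar V$, the density of $R$ with respect to Haar measure is proportional to $e^{\Phi_{\bar VR}(S)}$. Condition on $(s,U,D,\bar V)$.

Write $w=V^\top b=R^\top\bar V^\top b$, and let $w_k$ be its block of rows in band $k$. On a large band, $w_k=\Upsilon_kT_k^{1/2}$. Here $T_k=w_k^\top w_k$ is fixed, and $\Upsilon_k=R_k^\top\bar\Upsilon_k$ for a fixed orthonormal $d$-frame $\bar\Upsilon_k$. The other rows of $w$ are fixed.

Let $\mu$ be the uniform measure on families $\Upsilon=(\Upsilon_k)$ of frames. Let $\varpi$ be the density of $\Upsilon$ with respect to $\mu$. Let $\varpi^{\rm g}\le\varpi$ be the part coming from good $V$.

**Lemma 4.** For some $x_0\asymp\ell^{14}\sqrt n$, we have $\int\varpi^{\rm g}\,\mathbf 1\{\varpi^{\rm g}\ge e^{x_0}\}\,d\mu\le5e^{-x_0}$.

*Proof.* Use the metric $\mathsf d(\Upsilon,\Upsilon')^2=\sum_kn_k\|\Upsilon_k-\Upsilon_k'\|_F^2$.

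Given two families, move the columns of $\Upsilon_k$ to those of $\Upsilon_k'$ one at a time by plane rotations. This produces $R'\in\mathbb G$ with $R'\Upsilon=\Upsilon'$ and

$$\operatorname{rank}(R_k'-I)\le2d,\qquad\varrho_k:=\|R_k'-I\|\le\min\{2,\,C\|\Upsilon_k-\Upsilon_k'\|_F\}.$$

Block $k$ of $R'^\top SR'-S$ has trace zero and nuclear norm at most $2d\varrho_kh_k$. By convexity,

$$\Phi_{VR'^\top}(S)=\Phi_V(R'^\top SR')\ge\Phi_V(S)-d\sum_kc_k\varrho_k .$$

The bands with $\varrho_k>x$ have total size at most $\min\{n,C\mathsf d^2/x^2\}$. For good $V$, apply (8) to these bands and integrate over $x\in(0,2)$. This gives

$$d\sum_kc_k\varrho_k\le\mathsf L\,(\mathsf d+n^{1/4}),\qquad\mathsf L=C\ell^7n^{1/4}.$$

The map $R\mapsto RR'^\top$ preserves Haar measure and sends the fiber over $\Upsilon$ to the fiber over $\Upsilon'$. Integrating over the fiber yields

$$\varpi(\Upsilon')\ge\varpi^{\rm g}(\Upsilon)\exp\big(-\mathsf L(\mathsf d(\Upsilon,\Upsilon')+n^{1/4})\big). \tag{10}$$

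By Markov's inequality, $\mu\{\varpi\le2\}\ge\frac12$. By (10), the set $\{\varpi\le2\}$ is at distance at least $(x-1)/\mathsf L-n^{1/4}$ from $\{\varpi^{\rm g}\ge e^x\}$.

The group $SO(n_k)$ satisfies a logarithmic Sobolev inequality with constant $C/n_k$ in the Frobenius metric [17, Chapter 5]. By tensorization, a set at $\mathsf d$-distance $y$ from a set of $\mu$-measure $\frac12$ has measure at most $2e^{-cy^2}$. Thus $\mu\{\varpi^{\rm g}\ge e^x\}\le e^{-2x}$ for $x\ge x_0=C\mathsf L^2$. Sum over unit intervals of $x$. ∎

### A.5 Comparison with the Band Prior

Keep the conditioning of Section A.4. Let $\bar P$ be the law of $W$ when $\Upsilon\sim\mu$. We show that $\bar P(\mathcal E)\le e^{-a/3}$.

Construct a Gaussian matrix $w'$, whose rows in band $k$ are i.i.d. $N(0,C_k)$, as follows.

- On a large band, $C_k=T_k/n_k$. Write $w_k'=\xi_kC_k^{1/2}$ with $\xi_k$ standard Gaussian, and take $\Upsilon_k$ to be the polar factor of $\xi_k$. This factor is uniform and independent of $\xi_k^\top\xi_k$.
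- On any other high band, $C_k=n^\kappa I_d$.
- On a low band, $C_k=0$.

Let $\mathcal A$ be the event that $\|(\xi_k^\top\xi_k/n_k)^{1/2}-I\|\le\epsilon$ on every large band, and $\|w_k'-w_k\|\le\epsilon$ on every other high band. Each condition has probability at least $e^{-C\ell^2}$. For large bands this follows from Bartlett's decomposition. So $\mathcal A$ has probability at least $e^{-C\ell^2N}$, and it is independent of $\Upsilon$.

On $\mathcal A$, the matrix $Z'=US^{1/2}w'$ satisfies

$$\|Z'-Z\|_F\le n^C(\epsilon+\sqrt{u_0})\le\sigma .$$

Apply (3) to this Gaussian shift, conditionally on $(w,w')$, and then use Jensen's inequality:

$$\bar P(\mathcal E)^2\le e\,\Pr\big((K,Z'+\sigma E)\in\mathcal E\mid\mathcal A\big)\le e^{C\ell^2N}\Pr\big((K,Z'+\sigma E)\in\mathcal E\big).$$

The matrix $Z'+\sigma E$ is centered Gaussian. Call its covariance $\Sigma'$. Let $\bar s_k$ be the largest $s$-value in band $k$, and let $G_k\in\mathcal G$ be the rounding of $\bar s_kC_k+(1+\delta)\sigma^2I$.

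High bands have relative width at most $4\delta$. The errors from rounding and from perturbing the projections total less than $\delta\sigma^2$. Hence

$$\Sigma'\preceq\sum_kP_k\otimes G_k\preceq(1+7\delta)\Sigma' .$$

So the density of $Z'+\sigma E$ is at most $e^{C\sqrt n}q_G\le e^{C\ell^2N}q$. Since $\mathcal E$ is small, $\bar P(\mathcal E)^2\le e^{C\ell^4\sqrt n-a}$, as claimed.

Combining Lemmas 2–4,

$$P(\mathcal E)\le e^{-cn}+e^{-\ell^4\sqrt n/2}+5e^{-x_0}+e^{x_0-a/3}.$$

Since $x_0=o(a)$, this proves (5) and the theorem. ∎

## B Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Fix $\psi=\psi_j$ and $\sigma$. If $\varphi$ is the Gaussian smoothing of $\psi$, generate $Y_i$ from $\psi(\cdot\mid W_i)$. Otherwise take $E$ independent of the labels. In both cases,

$$\mathbb E\log\frac{P(Y\mid W,K)}{\prod_i\psi(Y_i\mid W_i)}\le n\,\Delta_\sigma(\varphi,\psi). \tag{11}$$

In the first case the left side is zero. In the second, (11) follows from convexity of relative entropy.

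Keep only term $j$ of (1), at a cost of $\log(1/\pi_j)$. By data processing, the remaining divergence is at most the divergence between the joint laws of $(W,Y)$ given $K$. By the chain rule, this is the quantity in Theorem 1 plus the left side of (11). ∎

*Proof of Corollary 1.* For laws $P,P'$ on a finite set,

$$\mathrm{KL}(P\|P')\le\big(1+\log(1/\min P')\big)\,\mathrm{TV}(P,P').$$

For part 1, let $\psi$ be $\varphi$ mixed with the uniform law with weight $1/n$. Then $n\Delta_\sigma=O(\ell)$.

For part 2, take a countable family of Lipschitz links that is dense in $L^1(N(0,I_d))$. Mix each with the uniform law, with every rational weight $\eta\in(0,1)$. For any $\varphi$ and $\eta$, some member has $\Delta_\sigma=O(\eta\log(e/\eta))+o(1)$ at $\sigma=e^{-\ell^{3/2}}$. Apply Theorem 2, divide by $n$, and let $n\to\infty$ and then $\eta\to0$. ∎

## C Proof of Theorem 3

**Upper bound.** Take a uniform $\eta$-net of the links on $[-\ell,\ell]^d$, extended by $\frac12$ outside this cube. Its log-cardinality is $O(\ell^d\eta^{-d/\gamma})$. Since the links take values in $[\frac14,\frac34]$, some element has $\Delta_\sigma=O(\eta^2+1/n)$ at $\sigma=e^{-\ell^{3/2}}$. Apply Theorem 2 with equal weights and $\eta=n^{-\gamma/(2\gamma+d)}$.

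**Reduction for the lower bounds.** Draw a problem $\theta$ from a prior supported in a finite-dimensional subspace, and apply an independent Haar rotation of that subspace. Given $K$, the signals are then independent of $(\theta,Y)$. By Jensen's inequality, every forecast has average regret at least $I(\theta;Y\mid K)$.

**The term $n^{1/2}$.** Let $p=\lfloor\sqrt n/\ell^3\rfloor$ and $\Gamma=\operatorname{diag}(\lambda_j)$, with $\lambda_j=1+j/p$ for $j\le p$. Let $\theta_j$ be i.i.d. uniform on $\{-1,0,1\}$. The first column of $B$ is $\beta=\ell\theta/\sqrt n$, and the other columns are zero.

Choose a link in the class that equals $\frac12+c_0x$ whenever the first index $x$ lies in $[-1,1]$. Assumptions 1 and 2 hold. With probability $1-o(1)$, all $n$ indices lie in this interval.

We first locate the sample eigenvectors by a weighted resolvent bound, as in [18]. Let $\hat\Gamma$ be the sample second-moment matrix. With probability $1-o(1)$, all entries of $\hat\Gamma-\Gamma$ are $O(\sqrt{\ell/n})$. For each $j$, put $\Lambda_j=\operatorname{diag}(\max\{1,|k-j|\}/p)_{k\le p}$. Then

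$$\|\Lambda_j^{-1/2}(\hat\Gamma-\Gamma)\Lambda_j^{-1/2}\|_F\le C\sqrt{\ell/n}\,\operatorname{tr}\Lambda_j^{-1}=o(1).$$

On the circle $|x-\lambda_j|=1/(2p)$ we have $|\lambda_k-x|\ge(\Lambda_j)_{kk}/2$ for every $k$. By the Neumann series, the resolvents of $\hat\Gamma$ and $\Gamma$ differ there by $o(p)$. Integrating over the circle shows that it encloses exactly one sample eigenvalue $\hat\lambda_j$. With a suitable sign, the corresponding eigenvector satisfies $\|\hat v_j-e_j\|=o(1)$, uniformly in $j$.

Let $u_j$ be the matching unit eigenvector of $K$. Then

$$\langle u_j,Y-\tfrac12\mathbf 1\rangle=\pm c_0\ell\,\hat\lambda_j^{1/2}\langle\hat v_j,\theta\rangle+O_P(1).$$

The vector $\theta$ is centered, has independent entries and is independent of the signals. So $\langle\hat v_j,\theta\rangle=\theta_j+o_P(1)$. Thus each $|\theta_j|$ can be recovered from $(K,Y)$ with probability $1-o(1)$. By Fano's inequality and independence,

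$$I(\theta;Y\mid K)=I(\theta;K,Y)\ge\sum_jI(|\theta_j|;K,Y)\ge cp .$$

**The term $n^{d/(2\gamma+d)}$.** Take $\Gamma=B=I_d$ on a $d$-dimensional subspace, and let $h=n^{-1/(2\gamma+d)}$. Let the link be $\frac12$ plus $\asymp h^{-d}$ disjoint smooth bumps in the unit cube. The bumps have width $h$, height $ch^\gamma$ and independent random signs $\theta$.

Each bump contains $\asymp nh^d=h^{-2\gamma}$ observations. Its sign can therefore be guessed from $(Z,Y)$ with probability at least $\frac12+c$. Hence $I(\theta;Y\mid Z)\ge ch^{-d}$.

Given $K$, the matrix $Z$ is determined up to an independent Haar matrix $O\in O(d)$. By the chain rule,

$$I(\theta;Y\mid K)\ge I(\theta;Y\mid Z)-I(O;Y\mid K,\theta).$$

The last term is $O(\ell)$. To see this, mix the label laws over a polynomially fine net of $O(d)$, and use Hölder continuity and the bounds on the link. ∎

## D Proof of Theorem 4

Couple $W$ and $Y$ as in Appendix B. Let $Q_G$ be the law of the labels under the prior $q_G$ and the link $\psi$. The quantity to be bounded equals

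$$\mathbb E\log\frac{P(Y\mid K)}{Q_{\hat G}(Y\mid K)}+\mathbb E\log\frac{Q_{\hat G}(Y_1,\dots,Y_m\mid K)}{P(Y_1,\dots,Y_m\mid K)}.$$

In the second term, bound $Q_{\hat G}$ by $\sum_GQ_G$ and apply Jensen's inequality given $K$. This gives at most $C\ell^4\sqrt n$.

For the first term, note that $\hat G$ is a function of $(K,Y)$. The divergence between the two conditional laws of $W$ given $(K,Y)$ is nonnegative. Adding it, and using (11) and Theorem 1, bounds the first term by

$$n\Delta_\sigma+C\ell^{15}\sqrt n+\mathbb E\log\frac{\max_Gq_G(W\mid K)}{q_{\hat G}(W\mid K)}. \tag{12}$$

It remains to bound the last expectation. The estimates below hold simultaneously with probability $1-e^{-c\ell^2}$.

**Accuracy of the band statistic.** Write $F=ZA+\Xi$ with $Z^\top\Xi=0$. Since $\mathbb E[f(Y_1)z_1^\top]=I_d$ and $f$ is bounded, Bernstein's inequality gives

$$A=\frac mnI+O(\ell\delta),\qquad\frac{\Xi^\top\Xi}n=\frac{F^\top F}n-\frac{m^2}{n^2}I+O(\ell\delta).$$

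We have $X_i=\Gamma Bz_i+X_i^\perp$, where the $X_i^\perp$ are i.i.d. centered Gaussian and independent of $(Z,Y)$. So, given $(Z,Y)$, the law of $K$ is invariant under conjugation by orthogonal matrices that fix the columns of $Z$. Equivalently, we may rotate $\Xi$ uniformly in the orthogonal complement of those columns, independently of $K$.

Put $C_k=Z^\top P_kZ/n_k$. Concentration on the sphere gives

$$\frac{\Xi^\top P_k\Xi}{n_k}=\frac{\Xi^\top\Xi}n+O(\ell^2n_k^{-1/2}),\qquad\frac{Z^\top P_k\Xi}{n_k}=C_k^{1/2}\,O(\ell n_k^{-1/2}).$$

Let $G_k^0=C_k+\sigma^2I$, and suppose $n_k\ge\ell^5\sigma^{-4}$. Substitute the four estimates into the definition of $\tilde G_k$, and use $\|C_k\|\le2n/n_k$. We obtain

$$\big\|(G_k^0)^{-1/2}(\tilde G_k-G_k^0)(G_k^0)^{-1/2}\big\|\le C\ell^2\sigma^{-2}n_k^{-1/2}=o(1). \tag{13}$$

In particular, step 4 does not reset these bands, and rounding preserves (13). Since $E$ is independent of the signals, the matrix $G_k^*=W^\top P_kW/n_k$ also satisfies (13) in place of $\tilde G_k$.

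**The likelihood ratio.** The logarithm in (12) is a sum over bands. On a band with $n_k\ge\ell^5\sigma^{-4}$, the unconstrained maximizer is $G_k^*$. So the band contributes at most

$$\frac{n_k}2\Big[\operatorname{tr}(\hat G_k^{-1}G_k^*)-d-\log\det(\hat G_k^{-1}G_k^*)\Big]\le C\ell^4\sigma^{-4}.$$

A smaller band has $\hat G_k=nI$, and contributes at most $Cn_k\ell^2+\|P_kW\|_F^2/n$. The total is at most $C\ell^9\sqrt n\,\sigma^{-4}$.

On the exceptional event, the logarithm is at most $Cn\ell^2+\|W\|_F^2/\sigma^2$, because $\hat G_k\succeq\sigma^2I/2$ always. By Cauchy–Schwarz, this event contributes $o(1)$. Substituting into (12) completes the proof. ∎
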